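# All Runs of Randomized Parametric Pruning in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be an ordered set of $n$ points in a metric space. The *greedy net* of radius $r$ is built by scanning $P$ and keeping each point that is farther than $r$ from all points kept before it. Parametric pruning for $k$-center raises $r$ until this net has at most $k$ points.

As $r$ grows, a point may leave and re-enter the net many times. We ask how much the net changes over the whole range of radii when the order is random. Known results on dynamic independent sets give $O(n^2)$ changes.

We prove that in doubling metrics the expected total number of changes is $\Theta(n)$, independently of the spread. We also compute the nets of all radii in $O(n\log n)$ expected time. This gives the exact output of randomized parametric pruning for every $k$ at once.

Both assumptions are needed. A badly ordered set in the plane has $\Omega(n^2)$ different greedy nets. In general metrics a random order can give $\Omega(n^{1+c})$ different nets in expectation, for a constant $c>0$.

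## 1 Introduction

The $k$-center problem has two classical $2$-approximations: Gonzalez's farthest-point algorithm [9] and the parametric pruning of Hochbaum and Shmoys [12]. Aghamolaei and Ghodsi [1] compared their randomized versions and reported experiments in which parametric pruning finds smaller radii. They give $O(n^3)$ as the cost of trying every pairwise distance. Their efficient version therefore tries only a geometric sequence of radii, and builds the following set for each one.

**Definition 1 (Greedy Net).** Given an ordered set $P$ and $r\ge0$, a point belongs to $N(r)$ if and only if no earlier point of $N(r)$ is within distance $r$ of it.

In this paper, parametric pruning returns $N(r_k)$, where $r_k=\min\{r:|N(r)|\le k\}$. This is the disk-graph form used in the efficient algorithm of [1]; we do not study the form that squares the graph. If $r^*$ is the optimal radius, then $N(2r^*)$ has at most one point in each optimal cluster, so $r_k\le2r^*$.

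How many different nets does a geometric sequence of radii skip, and can we afford to visit all of them?

The closest earlier work concerns dynamic graphs. Raising $r$ inserts $\binom n2$ edges into a graph whose greedy maximal independent set is $N(r)$. Censor-Hillel, Haramaty and Karnin [5] proved that, for a random order, one insertion changes at most one vertex in expectation. Behnezhad et al. [2] and Chechik and Zhang [6] process an insertion in polylogarithmic expected time. These results give $O(n^2)$ changes and $O(n^2\operatorname{polylog}n)$ time. We know of no better published bounds, even in the plane.

In fixed-dimensional Euclidean space, a net of one radius can be computed in linear time [11]. In doubling metrics, net-trees and approximate farthest-point orders represent approximate nets at all scales in linear space [10, 7]. Those nets are nested by construction, whereas the nets $N(r)$ are not.

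### Warm-Up

Take the points $(-1,0),(0,0),(0,0.9),(0,-0.9)$ in this order. Then $|N(0.9)|=2$ and $|N(1)|=3$, because the loss of the second point frees the last two. So the size is not monotone, and binary search need not find $r_k$.

Now fix one net point and let its ball sweep across a tight cluster of $m$ points. The cluster is represented by its earliest uncovered point, which changes $O(\log m)$ times in a random order. Each new representative can restart a similar process in a second cluster, that process can restart a third, and so on.

We must show that these effects do not keep multiplying. The idea is to view the order as an arrival process. Near any change, only a constant number of net points ever arrive, so there is a long time interval in which none arrives. This lets us charge the change to a much smaller random sample.

### Contributions

Our results are summarized in Table 1. A *change* is one point entering or leaving the net.

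| Conditions | Changes | Time for all radii | Reference |
|---|---|---|---|
| General metrics, random order | $O(n^2)$ | $O(n^2\operatorname{polylog}n)$ | [5], [2, 6] |
| Doubling metrics, random order | $\Theta(n)$ | $O(n\log n)$ | Theorems 1, 2 |
| Euclidean plane, worst order | $\Omega(n^2)$ | | Theorem 3 |
| General metrics, random order | $\Omega(n^{1+c})$ | | Theorem 4 |

*Table 1: Bounds for worst-case point sets. Bounds for random orders are expectations.*

The worst-case approximation factor remains $2$. The gain is that exact parametric pruning, for all $k$, now takes the same asymptotic time as building a net-tree.

## 2 Preliminaries

### 2.1 Definitions

A metric has *doubling constant* $D\ge2$ if every ball is covered by $D$ balls of half its radius. In Sections 2–4, $P$ lies in such a metric, $b=\log_2D$, and hidden constants depend only on $D$. A distance can be evaluated in constant time. The closed ball of radius $r$ about $p$ is $B(p,r)$.

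We generate the order by independent uniform *arrival times* $\tau_p\in(0,1]$, and write $P_t=\{p:\tau_p\le t\}$. The *history up to $t$* consists of $P_t$ and its arrival times. It determines $N(r)\cap P_t$ for all $r$. The *dyadic* times are $1,\frac12,\frac14,\dots$.

**Definition 2 (Free Point).** The set $F_t(r)$ of points that are *free* at time $t$ consists of the points of $P$ farther than $r$ from every point of $N(r)\cap P_t$.

A free point has not yet arrived, and a point of $N(r)$ is free until it arrives. We write $r^-$ for a radius just below $r$ and above all pairwise distances smaller than $r$.

**Definition 3 (Change).** A *change* is a pair $(p,r)$ with $r>0$ and $p\in N(r)\mathbin\triangle N(r^-)$. It is *primary*, with *witness* $u$, if $u,p\in N(r^-)$, $\tau_u<\tau_p$ and $d(u,p)=r$.

A *chain* is a sequence of changes of the same radius $r$, with increasing arrival times and consecutive distances at most $r$. The *descendants* of a change are the members of chains that start at it, including itself.

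**Definition 4 (Load).** The *load* of a change $(p,r)$ is $1+\tau_pf$. Here $f$ is the number of points in $B(p,4r)$ that are free for radius $r$ just before $p$ arrives.

Let $R(t)$ be the expected number of changes $(p,r)$ with $p\in P_t$, and let $W(t)\ge R(t)$ be their expected total load. Loads are needed only for the running time.

### 2.2 Cells and Blocks

The set $P$ itself has doubling constant at most $D^2$, so the following result applies to it.

**Lemma 1 (Net-tree [10]).** *In $O(n\log n)$ expected time one can build a rooted tree with leaf set $P$, in which every internal node has at least two children, with the following properties. Each node $v$ has a leaf set $P_v$, a representative $z_v\in P_v$, and a level $\ell(v)$. Levels are $-\infty$ at the leaves, are integers elsewhere, and strictly increase towards the root. For absolute constants $c_1,c_2>0$,*
$$P_v\subseteq B(z_v,c_111^{\ell(v)}),\qquad P\cap B(z_v,c_211^{\ell(\mathrm{parent}(v))})\subseteq P_v .$$

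We give the parent of the root level $\infty$. A *scale* is a number $\rho=2^i$ with $i\in\mathbb Z$, and it is responsible for the radii in $(\rho,2\rho]$. Let $l$ be the largest integer with $c_111^l\le\rho/8$. The *cells* of scale $\rho$ are the sets $P_v$ with $\ell(v)\le l<\ell(\mathrm{parent}(v))$, and $z_v$ is the *center* of $P_v$.

The cells partition $P$, and each lies within $\rho/8$ of its center. Distinct centers are at least $\gamma\rho$ apart, for an absolute constant $0<\gamma\le1/4$. Hence a ball of radius $L\rho$, with $L\ge1$, meets $O(L^b)$ cells. For $r\ge\rho$, a cell contains at most one point of $N(r)$.

Two cells are *neighbors* if their centers are within $3\rho$. Each cell has at most $\kappa=O(1)$ neighbors, including itself. Let $Z(X)$ be the union of the neighbors of $X$. It contains every point within $2\rho$ of a point of $X$.

A *block* is a triple $(\rho,X,Y)$, where $X$ and $Y$ are neighbors at scale $\rho$ whose centers are more than $\rho/2$ apart. Put $\mu_t(X)=\min(1,t|X|)$. The next lemma is a version of the linear bound on well-separated pairs [4, 10].

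**Lemma 2.** *Over all scales, there are $O(n)$ pairs of distinct neighbors. For $0<t\le1$,*
$$\sum_{\text{blocks}}\mu_t(X)\mu_t(Y)=O(nt).$$

*Proof.* Let $S\subseteq P$. We first count the triples $(\rho,X,Y)$ for which some $u\in X\cap S$ and $w\in Y\cap S$ satisfy $\gamma\rho\le d(u,w)\le4\rho$.

Order $S$ by Gonzalez's algorithm. Let $\delta(p)$ be the distance from $p$ to its predecessors, with $\delta=\infty$ for the first point. The points with $\delta>\gamma\rho/3$ cover $S$ with radius $\gamma\rho/3$. Choose such points $u'$ and $w'$ covering $u$ and $w$. They are distinct and at most $5\rho$ apart, so the later one has $\gamma\rho/3<\delta\le5\rho$. Charge the triple to it. A point is charged at $O(1)$ scales, and $O(1)$ times at each. So there are $O(|S|)$ triples.

Taking $S=P$ and letting $u,w$ be centers proves the first claim. Taking $S=P_t$ shows that, in expectation, $O(nt)$ blocks have both cells meeting $P_t$. A given block has this property with probability at least $\mu_t(X)\mu_t(Y)/4$. ∎

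### 2.3 Few Points Stay Free

We need a conditional form of the well-known degree reduction property of random greedy algorithms [3, 2].

**Lemma 3.** *Let $X\subseteq P$ have diameter at most $r$, and let $0\le a<s\le1/2$ and $m>0$. Condition on the history up to $a$ and on the arrival times of two specified points $u,w$. Then*
$$\Pr\big[\,|(F_s(r)\cap X)\setminus\{u,w\}|\ge m\,\big]\le e^{-m(s-a)}.$$

*Proof.* Let $g(x)$ be this probability with $x$ in place of $s$. The set in question only shrinks with time. If one of its points arrives, that point joins the net and the set becomes empty.

Suppose $(x,x+\eta]$ contains neither $\tau_u$ nor $\tau_w$, and the set has at least $m$ points at time $x$. With probability at least $m\eta-o(\eta)$, one of them is the only arrival in this interval. So $g(x+\eta)\le(1-m\eta+o(\eta))\,g(x)$, and integrating proves the lemma. ∎

## 3 A Linear Bound in Doubling Metrics

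### 3.1 The Descendants of a Change

**Lemma 4.** *Every change is a descendant of a primary change.*

*Proof.* It suffices to show that a non-primary change $(p,r)$ has an earlier change $(q,r)$ with $d(p,q)\le r$.

If $p$ leaves the net, some earlier $q\in N(r)$ is within distance $r$ of it. If $q$ were also in $N(r^-)$, then $d(p,q)=r$ and the change would be primary. So $(q,r)$ is a change.

If $p$ enters the net, some earlier $q\in N(r^-)$ has $d(p,q)<r$. This point cannot be in $N(r)$, so again $(q,r)$ is a change. ∎

The next lemma holds for *every* early history, which will let us apply it to rare events. Counting paths with increasing arrival times is a standard device [13, 3].

**Lemma 5.** *Fix distinct points $u,w$, and let $r=d(u,w)$. Let $t$ and $2^jt$ be dyadic, with $j\ge0$, and let $a\le t/4$. Condition on the history up to $a$ and on arrival times $\tau_u<\tau_w$ with $\tau_w\in(t/2,t]$.*

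*Let $\Lambda$ be the total load of the descendants of $(w,r)$ that arrive by time $2^jt$, with $\Lambda=0$ if $(w,r)$ is not a change. Then $\mathbb E[\Lambda^2]=O((j+1)^{4b})$.*

*Proof.* Use the cells of the scale responsible for $r$. Split $(t/2,2^jt]$ into $j+1$ *windows* $(s,2s]$. Each has $s\le1/2$ and $s-a\ge s/2$. Put
$$H_s=(F_s(r)\cup F_s(r^-))\setminus\{u,w\},\qquad \theta=1/(2e^2\kappa).$$
For an integer $\lambda\ge1$, the ball $\mathcal B=B(w,(\lambda(j+1)+4)r)$ meets $M=O(\lambda^b(j+1)^b)$ cells. Call $\lambda$ *good* if the following hold for every window $(s,2s]$:

1. Every cell meeting $\mathcal B$ has at most $\theta\lambda/s$ points of $H_s$.
2. No sequence of $\lambda$ distinct points of $H_s\cap\mathcal B$, with consecutive distances at most $r$, arrives in that order during the window.

By Lemma 3, applied to $r$ and to $r^-$, condition 1 fails for a given cell and window with probability at most $2e^{-\theta\lambda/4}$.

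Now condition on a history up to $s$ for which condition 1 holds. There are at most $M(\kappa\theta\lambda/s)^\lambda$ sequences as in condition 2. Their points have independent uniform arrival times in $(s,1]$. So each sequence arrives in order during the window with probability at most $(2s)^\lambda/\lambda!$. Condition 2 therefore fails with probability at most $M(2e\kappa\theta)^\lambda=Me^{-\lambda}$. In total,
$$\Pr[\lambda\text{ is not good}]=O\big(\lambda^b(j+1)^{b+1}e^{-\theta\lambda/4}\big).\tag{1}$$

Suppose $\lambda$ is good, and consider a chain from $w$ that ends by time $2^jt$. Every point after $w$ lies in $N(r)\cup N(r^-)$ and differs from $u$ and $w$. It therefore lies in $H_s$ for its own window. If there were $\lambda(j+1)$ or more such points, the first $\lambda(j+1)$ would lie in $\mathcal B$, and $\lambda$ consecutive ones would share a window. This contradicts condition 2.

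So all descendants counted by $\Lambda$ lie in $B(w,\lambda(j+1)r)$. A cell contains at most two of them. By condition 1, each has load $O(\lambda)$. Thus $\Lambda=O(\lambda^{b+1}(j+1)^b)$.

Apply this to the least good $\lambda$, whose tail is bounded by (1). We get $\mathbb E[\Lambda^2]=O((j+1)^{3b+1})$, which suffices because $b\ge1$. ∎

### 3.2 Charging to a Smaller Sample

Bounding a structure through a random sample is in the spirit of Clarkson and Shor [8]. Their framework does not apply directly, because membership in $N(r)$ can depend on arbitrarily many points. We use an interval without nearby net arrivals instead.

Let $K=2\kappa$. For an integer $h\ge2$, to be chosen later, put $h_i=8^ih$ and
$$Q(t)=\sum_{i=0}^{K}4^{h_i}\Big(nt+R\big(2^{-8h_i}t\big)\Big).$$

**Lemma 6.** *There is a constant $C$, depending on $D$ but not on $h$, such that for every dyadic $T$,*
$$W(T)\le C\sum_{j\ge0}(j+1)^{2b}\,Q(2^{-j}T).$$

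*Proof.* Fix $j$ and put $t=2^{-j}T$. Consider the primary changes $(w,r)$ with $\tau_w\in(t/2,t]$. By Lemma 4, it suffices to bound the expected total load of their descendants in $P_T$ by $O((j+1)^{2b}Q(t))$. No hidden constant in this proof depends on $h$.

**A quiet interval.** Let $u$ be a witness of such a change, and let $\rho$ be the scale responsible for $r=d(u,w)$. The cells $X\ni u$ and $Y\ni w$ form a block. The set $Z=Z(X)\cup Z(Y)$ contains at most $K$ points of $N(r^-)$. So among the $K+1$ disjoint intervals
$$(a,a']=\big(2^{-h_{i+1}}t,\;2^{-h_i}t\big],\qquad 0\le i\le K,$$
there is one during which no point of $N(r^-)\cap Z$ arrives.

No point of $F_a(r^-)\cap(X\cup Y)$ arrives during that interval either. Such a point would join $N(r^-)$, or be covered by a net point of $Z$ that arrived after $a$ and before it.

We now fix $i$ and the block, and bound their contribution. Note that $a\le a'/2$ and $a'\le t/4$. Condition on the history up to $a$.

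**One pair.** Call $(u,w)\in X\times Y$ a *candidate* if $r=d(u,w)$ lies in $(\rho,2\rho]$ and
$$w\in F_a(r^-),\qquad u\in F_a(r^-)\cup\big(N(r^-)\cap P_a\big).$$
The history determines the candidates. Let $f$ be the size of $(F_a(r^-)\cap(X\cup Y))\setminus\{u,w\}$. Let $E$ be the event that $\tau_u<\tau_w$, that $\tau_w\in(t/2,t]$, and that none of these $f$ points arrives during $(a,a']$. Every primary change under consideration comes from a candidate for which $E$ occurs.

Given also $\tau_u$ and $\tau_w$, the last requirement of $E$ has probability at most $e^{-(a'-a)f}\le e^{-a'f/2}$. A point outside $P_a$ arrives by time $t$ with probability at most $t$. Lemma 5 and the Cauchy–Schwarz inequality give
$$\mathbb E[\mathbf 1_E\Lambda]\le O((j+1)^{2b})\cdot e^{-a'f/4}\cdot\begin{cases}t&\text{if }u\in P_a,\\ t^2&\text{otherwise.}\end{cases}\tag{2}$$

**One phase.** Let $\nu$ be the number of changes $(p,r)$ with $p\in Z\cap P_a$ and $r\in(\rho,2\rho]$. Their radii cut $(\rho,2\rho]$ into at most $\nu+1$ intervals, called *phases*, on each of which $N(r^-)\cap Z\cap P_a$ is constant.

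Within a phase, $F_a(r^-)\cap X$ shrinks as $r$ grows. So we can number $X$ as $x_1,x_2,\dots$ in such a way that each of these sets is a prefix. Number $Y$ in the same way.

A candidate $(x_k,y_l)$ of this phase with $x_k\notin P_a$ has $f\ge(k-1)+(l-1)$. Every other candidate $(u,y_l)$ of the phase has $f\ge l-1$, and its $u$ is the unique point of $N(r^-)\cap P_a\cap X$. Summing (2) over the phase gives at most
$$O((j+1)^{2b})\cdot\big(\mathbf 1[X\cap P_a\ne\emptyset]+G_X\big)\,G_Y,$$
where
$$G_X=\sum_{k=1}^{|X|}te^{-a'(k-1)/4}\le\min\Big(t|X|,\frac{8t}{a'}\Big)\le8\cdot2^{h_i}\mu_t(X).$$

**All phases.** Take the expectation over the history. For the first phase, use $\Pr[X\cap P_a\neq\emptyset]\le\mu_t(X)$. For the other phases, bound the indicator and $\mu_t$ by $1$. The block then contributes
$$O((j+1)^{2b})\cdot4^{h_i}\big(\mu_t(X)\mu_t(Y)+\mathbb E\nu\big).$$

Now sum over the blocks. The terms $\mu_t(X)\mu_t(Y)$ add up to $O(nt)$ by Lemma 2. A change is counted in $\nu$ by $O(1)$ blocks, so the terms $\mathbb E\nu$ add up to $O(R(a))$. Since $a=2^{-8h_i}t$, summing over $i$ completes the proof. ∎

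**Theorem 1.** *For $n\ge2$ points in a doubling metric, taken in uniformly random order, the expected total number of changes of the greedy net is $\Theta(n)$. Moreover, $R(t)=O(nt)$ for all $t$, and $W(t)=O(nt)$ for dyadic $t$.*

*Proof.* Every point except the first eventually leaves the net, so there are at least $n-1$ changes.

For the upper bound, let
$$\Psi=\sum_{t\text{ dyadic}}t^{-1/2}R(t).$$
A point has at most $n^2$ changes, so $R(t)\le n^3t$ and $\Psi$ is finite. The series $\sum_j(j+1)^{2b}2^{-j/2}$ converges. Hence Lemma 6 gives a constant $C'$, independent of $h$, with
$$\Psi\le C'\sum_{t\text{ dyadic}}t^{-1/2}Q(t).$$
We have $\sum_t t^{1/2}\le4$ and $\sum_t t^{-1/2}R(2^{-8h_i}t)\le16^{-h_i}\Psi$. Therefore
$$\Psi\le C'\sum_{i=0}^K\big(4^{h_i+1}n+4^{-h_i}\Psi\big)\le C'(K+1)\big(4^{h_K+1}n+4^{-h}\Psi\big).$$
Choose $h$ so that $C'(K+1)4^{-h}\le1/2$. Then $R(1)\le\Psi=O(n)$.

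Given the set $P_t$, its order is uniform, and its changes are those of the input $P_t$. Applying the bound just proved to $P_t$ gives $R(t)=O(nt)$. Then $Q(t)=O(nt)$, and Lemma 6 gives $W(t)=O(nt)$. ∎

## 4 Efficient Exact Parametric Pruning

### 4.1 Algorithm

We sweep the radius upwards and store the current net $N$ by cells. A *violation* is a point whose membership in $N$ disagrees with Definition 1, given the earlier stored points and the current radius. As in [2], we repair violations in arrival order and inspect only points that were still free when the changed point arrived.

A cell is *busy* if it has a neighbor other than itself. A cell that is not busy is represented by its earliest point throughout its scale, so it needs no work.

For a busy cell $X$, let $q_1,q_2,\dots$ be the points of $N\cap Z(X)$ in arrival order. We store a list $U_i(X)$ that contains all points of $X$ not covered by $q_1,\dots,q_i$. It may also contain points that became covered as the radius grew, and *purging* the list removes them. The list $U_0(X)=X$ is represented implicitly by the tree.

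> **Algorithm 1: All Greedy Nets**
>
> **Input:** a point set $P$. **Output:** all changes, sorted by radius.
>
> 1. Draw the order, build the net-tree, and find the pairs of distinct neighbors at all scales. Set $N\gets P$.
> 2. For each scale $\rho$ that has a busy cell, in increasing order, build the lists of its busy cells. Then repeat steps 3–4 while two points of $N$ are within distance $2\rho$.
> 3. Let $r$ be the smallest distance in $N$. The violations are the later points of the pairs of $N$ at distance $r$.
> 4. While there is a violation, flip the membership of the earliest violation $p$ and output $(p,r)$. After each flip, do the following for every neighbor $X$ of the cell of $p$:
>    - Purge $U_i(X)$, where $q_1,\dots,q_i$ are the points of $N\cap Z(X)$ that precede $p$.
>    - Rebuild the later lists of $X$ by filtering $U_i(X)$.
>    - Find the earliest violation in $X$ by testing the points of $U_i(X)\cup(N\cap X)$.

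One heap holds the pairs of points of $N$ in neighboring cells, keyed by distance. A second heap holds the earliest violation of each cell.

### 4.2 Analysis

**Theorem 2.** *In a doubling metric, Algorithm 1 computes all changes in $O(n\log n)$ expected time. Within the same time one obtains $r_1,\dots,r_n$, and a structure of expected size $O(n)$ that reports $N(r)$, for any $r$, in $O(\log n+|N(r)|)$ time.*

*Proof.* **Correctness.** Raising the radius keeps covered points covered. So the net stays valid until the radius found in step 3, where exactly the stated violations appear.

After the earliest violation $p$ is flipped, the stored set agrees with $N(r)$ up to $p$ and with $N(r^-)$ after $p$. Hence the flips are exactly the changes. A flip affects only later points in neighboring cells. A violation in such a cell $X$ either belongs to $N$, or is covered by no earlier stored point and so belongs to $U_i(X)$. Thus step 4 misses no violation.

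The stored set always has at most two points per cell. So a cell has $O(1)$ lists, and testing a point takes $O(1)$ time.

**Step 1.** Two neighbors at scale $\rho$ lie in equal or neighboring cells at scale $2\rho$. A cell of scale $2\rho$ contains $O(1)$ cells of scale $\rho$. After sorting the nodes by level, we can therefore generate the pairs from the top down, using the pairs of the previous scale and the cells that split. Scales that have neither are skipped. By Lemma 2 this takes $O(n\log n)$ time.

**Step 2.** Passing stored net points up the tree takes $O(n)$ time in total. By Lemma 2, initializing the heaps takes $O(n\log n)$ time in total.

Consider the lists of a busy cell $X$, and let $Y$ be the cell of $q_1$. If the centers of $X$ and $Y$ are within $\rho/2$, then $q_1$ covers $X$. All lists after $U_0(X)$ are then empty, and we spend $O(1)$ time.

Otherwise $(\rho,X,Y)$ is a block, and we spend $O(|X|)$ time. In this case $q_1$ precedes every point of $X$. For a given block, the earliest point of $X\cup Y$ lies in $Y$ with probability $|Y|/(|X|+|Y|)$. So the expected cost of the block is $O(m)$, where $m=\min(|X|,|Y|)$.

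The dyadic $t\in[1/m,2/m)$ satisfies $m\le(2/t)\mu_t(X)\mu_t(Y)$. Summing Lemma 2 over the dyadic $t\ge1/n$ bounds the total cost by $O(n\log n)$.

**Steps 3–4.** Each pair found in step 3 has an endpoint that changes, and a point lies in $O(1)$ such pairs. So the heaps cost $O(\log n)$ per change.

Charge the removal of a list entry to its creation. After purging, $U_i(X)$ consists of the points of $X$ that are free just before $p$ arrives, and $X\subseteq B(p,4r)$. The remaining work for the change $(p,r)$ is therefore $O(\min\{n,\mathrm{load}(p,r)/\tau_p\})$. By Theorem 1, the expected total is
$$O\Big(R(1)\log n+nR(1/n)+\sum_{t\ge1/n\text{ dyadic}}\frac{W(t)}t\Big)=O(n\log n).$$

**Output.** The running minimum of $|N(r)|$ gives every $r_k$. The radii at which a point belongs to the net form a union of intervals. There are $O(n)$ such intervals in expectation, and we store them in an interval tree. ∎

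## 5 Lower Bounds

### 5.1 A Bad Order in the Plane

**Theorem 3.** *For every $s\ge1$ there is an ordered set of $2s+1$ points in the plane with at least $s^2$ different greedy nets.*

*Proof.* Let $\rho_i=1+i/(10s)$ for $0\le i\le s$. For $1\le i,j\le s$, put
$$o=(0,0),\qquad p_i=\Big(\tfrac{1}{\sqrt2},\sqrt{\rho_i^2-\tfrac12}\Big),\qquad q_j=(\sqrt2-\eta_j,0).$$
The point $p_i$ is at distance $\rho_i$ from both $o$ and $(\sqrt2,0)$. For sufficiently small $\eta_1>\dots>\eta_s>0$, we have $d(o,q_j)>\rho_s$ and
$$\rho_{i-1}<d(p_i,q_1)<\dots<d(p_i,q_s)<\rho_i .$$
Both $\{p_i\}$ and $\{q_j\}$ have diameter less than $1$.

Use the order $o,p_1,\dots,p_s,q_1,\dots,q_s$. For a radius just below $d(p_i,q_j)$, the net is $\{o,p_i,q_j\}$. ∎

### 5.2 Random Orders in General Metrics

A *process* $\Gamma$ is a graph $(V,E_0)$ together with a sequence $e_1,\dots,e_m$ of new edges. An insertion is *effective* if both of its ends belong to the greedy maximal independent set (MIS) just before it. Let $\beta(\Gamma)$ be the expected number of effective insertions under a uniformly random order of $V$.

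Let $L=2^{300}$ and $S=L^2$. A process on $n$ vertices is *admissible* if it has a coloring $\chi:V\to\mathbb Z_4$ such that:

- every inserted edge is bichromatic;
- at most $n/L$ vertices have color $2$;
- at most $n/S$ vertices have color $3$.

We will run many copies of a process on shared vertices, and gain a harmonic factor by using each selecting vertex $L$ times. The copies are laid out like the induced matchings of a hypercube, a simple case of the idea behind Ruzsa–Szemerédi graphs [14].

**Lemma 7.** *For every admissible $\Gamma$ on $n$ vertices, there is an admissible $\Gamma'$ on $n'=2(2S+L)4^Sn$ vertices with $\beta(\Gamma')/n'\ge2\beta(\Gamma)/n$.*

*Proof.* **Vertices and initial edges.** Put $M=4^Sn$. A *module* consists of a *body* $V\times\mathbb Z_4^S$ and $S$ *switches*, each of which is a set of $M/S$ vertices. A body vertex $(x,y)$ has *type* $\chi(x)$. For $1\le\sigma\le S$, it is *$\sigma$-active* if $y_\sigma=\chi(x)$.

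Initially, $(x,y)$ is adjacent to $(x',y)$ for every $y$ and every monochromatic edge $xx'\in E_0$. Also, switch $\sigma$ is completely joined to the body vertices of type $3$ that are not $\sigma$-active.

The process $\Gamma'$ has $L$ modules, $S$ *selectors* of $2M$ vertices each, and a *master* of $2MS$ vertices. There are no other initial edges.

**Insertions.** There are rounds $\sigma=1,\dots,S$. Round $\sigma$ performs the following steps in modules $i=1,\dots,L$, in order.

1. Join selector $\sigma$ completely to all switches except switch $\sigma$, and to the body vertices of types $0,1,2$ that are not $\sigma$-active.
2. For each $z\in\mathbb Z_4^S$ with $z_\sigma=0$, take the copy of $V$ given by $x\mapsto(x,z+\chi(x)\mathbf e_\sigma)$, where $\mathbf e_\sigma$ is the $\sigma$-th unit vector. In this copy, insert the bichromatic edges of $E_0$, followed by $e_1,\dots,e_m$.

The round ends by joining selector $\sigma$ completely to the master.

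The $4^{S-1}$ copies in step 2 partition the $\sigma$-active vertices. An edge inserted in step 2 joins two vertices of different types whose vectors differ exactly in coordinate $\sigma$. So it is new, and its ends are not both active in any other round. An initial edge between $\sigma$-active vertices lies inside one copy. Hence the copies are induced and mutually nonadjacent, and each runs through $\Gamma$.

**Effective insertions.** Fix $\sigma$, $i$ and one copy. Consider the following events.

- (a) The earliest vertex of the master and selectors $1,\dots,\sigma-1$ lies in the master.
- (b) The earliest vertex of selector $\sigma$ and modules $1,\dots,i$ lies in the selector.
- (c) In module $i$, the earliest vertex of switch $\sigma$ and the type-$3$ vertices that are not $\sigma$-active lies in the switch.

Their probabilities are at least $1/2$, $1/(i+1)$ and $1/2$, respectively. Events (a) and (c) and the order of the copy concern disjoint sets. Event (b) involves no vertex of (a), and it is independent of the relative order within the modules. So the three events and the order of the copy are mutually independent.

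Suppose all three events occur, and consider any moment of step 2.

- By (a), a master vertex is in the MIS, so no vertex of an earlier selector is.
- By (b), a vertex of selector $\sigma$ is in the MIS. It excludes the other switches of module $i$ and its inactive vertices of types $0,1,2$.
- The switch vertex in (c) is adjacent only to earlier selectors and to vertices that follow it in the order. So it is in the MIS, and it excludes the inactive vertices of type $3$.

No outside neighbor of the copy is therefore in the MIS, and the MIS restricts to the greedy MIS of the copy. Since $\sum_{i=1}^L1/(i+1)\ge\ln(L/2)>192$,
$$\beta(\Gamma')\ge S\,4^{S-1}\beta(\Gamma)\sum_{i=1}^L\frac1{4(i+1)}\ge12\,S\,4^S\beta(\Gamma).$$
As $n'\le6S4^Sn$, this proves the required inequality.

**Admissibility.** Give the master and the switches color $0$, and the selectors color $1$. Give body vertices of types $0,1,2,3$ the colors $0,2,3,1$, respectively. All inserted edges are bichromatic. At most $LM\le n'/L$ vertices have color $2$, and at most $M\le n'/S$ have color $3$. ∎

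**Theorem 4.** *There is a constant $c>0$ such that, for every $n\ge2$, some $n$-point metric has $\Omega(n^{1+c})$ different greedy nets in expectation under a uniformly random order.*

*Proof.* Start from two vertices, colored $0$ and $1$, and one inserted edge. Let $A=2(2S+L)4^S$. Applying Lemma 7 $j$ times gives a process on $2A^j$ vertices with $\beta\ge(2A)^j$. After padding with isolated vertices, we get $\beta=\Omega(n^{1+c})$ for every $n$, with $c=1/\log_2A$.

Give the initial edges length $1$, the edge $e_i$ length $1+i/(m+1)$, and all other pairs length $2$. This is a metric, and its greedy nets for $r\in[1,2)$ are the independent sets of the process. The net just before an effective insertion contains both ends of that edge, and no later net does. So these nets are all different. ∎

## 6 Conclusions

In a doubling metric with a random order, an average point enters and leaves the greedy net a constant number of times over all radii. Parametric pruning can therefore visit every radius, and return its exact answer for every $k$, in $O(n\log n)$ expected time. Without the random order or without the doubling assumption, the number of nets can be polynomially larger.

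We have not optimized the constants. The constant from the proof of Theorem 1 is doubly exponential in a polynomial of $D$, and the exponent $c$ of Theorem 4 is extremely small. The true dependence on $D$ remains open, as does the corresponding bound for the form of parametric pruning that squares the graph.
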